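# The Price of Noisy Job Size Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to Shortest Remaining Processing Time (SRPT) can the mean response time of an M/G/1 queue be if the scheduler sees job sizes only through a noisy predictor? We answer this question, in the worst case over size distributions, for every load $\rho$ and every predictor whose outputs have densities with respect to a common measure. Errors may be unbounded and may depend on the size. The optimal approximation ratio lies between $K^*-O(\log 2K^*)$ and $K^*+O(\sqrt{K^*})$, where $K^*$ is the value of a stopping game played on a single job. The lower bound holds for policies that know the size distribution. The upper bound is attained by a rank policy that knows only the predictor and the load.

We solve the game for independent multiplicative noise with increasing generalized failure rate. Let $\ell=\ln\frac1{1-\rho}$. As $\rho\to1$, the optimal ratio is asymptotic to $(3\ell)^{1/3}$ for Gaussian noise (conditioned to keep estimates positive), to $(2\ell)^{1/2}$ for exponential noise, and to $\ell$ for log-normal noise. For Gaussian noise with standard deviation $\sigma\to0$ and $\sigma\sqrt{2\ell}\to c$, the optimal ratio tends to $1+c$, and a parameter-free variant of SRPT attains this limit.

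## 1 Introduction

SRPT minimizes mean response time in a single-server queue, but it needs exact job sizes. Scully, Grosof, and Mitzenmacher [17] showed that good estimates suffice in the M/G/1. If every job of size $s$ has an estimate in $[\beta s,\alpha s]$, their policy SRPT with Bounce has approximation ratio at most $3.5\alpha/\beta$, and the ratio tends to $1$ as $\alpha,\beta\to1$. Both guarantees are uniform in the size distribution and the load.

The standard statistical models of a predictor fall outside this theorem. Under Gaussian, exponential, or log-normal noise, most estimates are reasonable, yet $\alpha/\beta=\infty$. The conclusion of [17] leaves such models open and names Gaussian errors as an example.

We determine the best possible uniform guarantee in these models. Define the *price* of a predictor at load $\rho$ to be the approximation ratio of the best policy, in the worst case over size distributions. Our main theorem reduces the price of any predictor with densities to a game that involves one job and no queue. The reduction is accurate to a constant factor always, and to a factor $1+o(1)$ when the price is large.

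Solving the game gives the following prices. The estimate is $Z=SX$, where $S$ is the size and $X$ is independent noise. We write $\mathcal N$ for a standard normal variable and $\ell=\ln\frac1{1-\rho}$.

| Noise $X$ (fixed as $\rho\to1$) | Price, up to a factor $1+o(1)$ |
|---|---|
| Gaussian: $1+\sigma\mathcal N$ conditioned to be positive | $(3\ell)^{1/3}$ |
| Exponential | $(2\ell)^{1/2}$ |
| Weibull with shape $k$ | $((k+1)\ell)^{1/(k+1)}$ |
| Log-normal: $e^{\sigma\mathcal N}$ | $\ell$ |

The parameter $\sigma$ does not appear on the right. Under Gaussian noise, however small, no policy has a ratio bounded uniformly in the size distribution and the load. Under log-normal noise, however small, the worst case is asymptotically as bad as having no estimates.

We also find when estimates are nearly as good as true sizes. For Gaussian or log-normal noise with $\sigma\to0$, the price tends to $1$ exactly when $\sigma^2\ell\to0$.

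Section 2 gives the model, Section 3 states the results, and Section 4 outlines the proofs.

### 1.1 Related Work

The closest work is [17]. Wierman and Nuyens [22] earlier studied other kinds of bounded error, and Down [8] posed size-based scheduling with estimation errors as an open problem. For adversarial arrivals and distortion at most $\mu$, the optimal competitive ratio is $\Theta(\mu)$ [2, 9].

For stochastic errors, Mitzenmacher [13] derives mean response time formulas for specific policies and uses exponential noise as an example. Multiplicative noise is studied by simulation in [1, 7]. When the joint law of size and estimate is known, the Gittins policy is optimal [18], but that does not tell us how far it is from SRPT.

Chen and Dong [5] analyze two-class priority rules in heavy traffic, including under prediction errors. Liu et al. [12] show that demoting a sparse set of jobs is order-optimal in heavy traffic for a class of size distributions, even with bounded multiplicative errors. Both works fix the size distribution, whereas our bounds are uniform over it. Cosson et al. [6] combine adversarial sizes with stochastic signals, for jobs that are all present at time zero.

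Without estimates, the ratio in the M/M/1 is asymptotic to $\ell$ [3]. Bansal, Kamphorst, and Zwart [4] show that a version of the Randomized Multilevel Feedback policy (RMLF) [10] has ratio $O(\ell)$ under a moment condition. We use two ideas from this literature: RMLF's exponentially perturbed thresholds, and the use of exponential sizes in lower bounds [14].

## 2 Model and Preliminaries

Jobs arrive as a Poisson process of rate $\lambda$, and service is preemptive. The pairs $(S,Z)$ of size and estimate are i.i.d., with $S>0$ and $\rho=\lambda\mathbf E[S]<1$. We assume nothing else about $S$. The scheduler sees each job's estimate and its *age*, the service it has received. It learns a size only when the job completes.

Let $N_\pi$ be the long-run mean number of jobs under policy $\pi$ (a lim sup of time averages, if necessary). By Little's law, the *approximation ratio* for mean response time is $N_\pi/N_{\rm SRPT}$.

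We write $\ell=\ln\frac1{1-\rho}$, $a\wedge b=\min\{a,b\}$, and $\mathbf E[Y;\mathcal E]=\mathbf E[Y\mathbf 1(\mathcal E)]$. The letter $C$ denotes an absolute constant that may change between uses.

**Definition 2.1.** A *predictor* specifies the law of $Z$ given $S=s$ for every $s>0$. Estimates may lie in any standard Borel space. We require these laws to have jointly measurable densities with respect to one $\sigma$-finite measure $\nu$. We write $\mathbf P_s$ and $\mathbf E_s$ for conditioning on $S=s$.

A *rank policy* [19] gives each job a rank that depends on its estimate, its age, and coins tossed independently for that job. It serves the job of least rank. Ties are broken by arrival order, which results in processor sharing when tied ranks are increasing.

**Definition 2.2.** For a predictor and a load $\rho$, let
$$R=\sup_S\ \inf_\pi\frac{N_\pi}{N_{\rm SRPT}},\qquad R_{\rm rank}=\inf_{\text{rank policies }\pi}\ \sup_S\frac{N_\pi}{N_{\rm SRPT}}.$$
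The suprema are over size distributions, with $\lambda=\rho/\mathbf E[S]$. We call $R$ the *price*.

In $R$, the policy is arbitrary and knows the size distribution. In $R_{\rm rank}$, one rank policy must handle all size distributions. Thus $1\le R\le R_{\rm rank}$.

**Definition 2.3 (One-job game).** A *stopping rule* is a random age $B\in[0,\infty]$ chosen using only $Z$ and independent coins. A number $K\ge1$ is *feasible* if, for every $t>0$, some stopping rule $B\le Kt$ satisfies
$$t\,\mathbf P_s(B<s)\le \mathbf E_s[(s-B)^+]+(1-\rho)s\qquad\text{for all }s>0.\tag{1}$$
Let $K^*$ be the infimum of the feasible $K$.

In this game, a player must stop a job by age $Kt$ unless it completes first. Stopping costs $t$ and earns the job's remaining size. With a subsidy of $(1-\rho)s$, the player must break even against every size $s$.

**Definition 2.4.** A predictor has *regular noise* if $Z=SX$ with $X$ independent of $S$, and:

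- $X$ has a density $f$ that is positive and continuous on an open subinterval of $(0,\infty)$ and zero elsewhere;
- $\eta(x)=xf(x)/\bar F(x)$ is nondecreasing on that interval, where $\bar F(x)=\mathbf P(X>x)$.

We set $\eta=0$ to the left of the interval and $\eta=\infty$ to its right. For $u>0$, define $q(u)$ by $\bar F(q(u))=e^{-u}$. In particular, $q(\ell)$ is the $\rho$-quantile of $X$.

The second condition is called increasing generalized failure rate [11]. It holds for all the laws in the table, and for gamma, uniform, and Pareto laws.

## 3 Description of Main Results

**Theorem 3.1 (Price of a Predictor).** For every predictor and every load, $K^*\le1+\ell$ and
$$K^*-C\ln(2K^*)\le R\le R_{\rm rank}\le K^*+C\sqrt{K^*}.$$

For regular noise, the game reduces to a differential equation. Let $u(s)$ solve
$$u'(s)=-1-\frac{\eta(q(u(s)))}{s},\qquad u(1)=\ell,\tag{2}$$
and let $K_X$ be the point where $u$ reaches $0$.

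**Theorem 3.2 (Price of Regular Noise).** Consider a predictor with regular noise.

(a) At every load,
$$K_X-C\ln(2K_X)\le R\le R_{\rm rank}\le K_X+C\sqrt{K_X}.$$
If $\eta(q(\ell))\ge1$, an explicit deterministic rank policy attains the upper bound.

(b) Suppose $\eta(q(u))=ku+O(1+\sqrt u)$ for some $k\ge0$. As $\rho\to1$, both $R$ and $R_{\rm rank}$ are asymptotic to $((k+1)\ell)^{1/(k+1)}$. Gaussian, exponential, and log-normal noise satisfy this with $k=2$, $1$, and $0$, respectively.

When the noise vanishes, we can find the exact limit even if the price stays bounded. Define *SRPT with Soft Bounce* (SRPT-SB) by giving a job of estimate $z$ and age $a$ the rank
$$\mathsf{rank}(z,a)=\begin{cases}|z-a|&\text{if }a\le2z,\\ a/2&\text{if }a>2z.\end{cases}$$
Up to age $2z$, this is the SRPT with Bounce policy of [17]. After that age their rank stays constant, while this one continues to rise.

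**Theorem 3.3 (Performance of SRPT-SB).** Consider regular noises $X_n\to1$ in probability and arbitrary loads $\rho_n$. Suppose $\max\{1,q_n(\ell_n)\}\to\theta\in[1,\infty]$. Then the price tends to $\theta$, and so does the worst-case approximation ratio of SRPT-SB.

In particular, suppose $\sigma_n\to0$ and $\sigma_n\sqrt{2\ell_n}\to c\in[0,\infty]$. The limit is $1+c$ for Gaussian noise and $e^c$ for log-normal noise.

### 3.1 Discussion of the Results

Theorem 3.1 shows that, to leading order, the worst case cannot be improved by knowing the size distribution or by using a policy more elaborate than a rank policy. Theorem 3.3 identifies the statistic of an accurate predictor that matters. At load $\rho$, it is the $\rho$-quantile of $Z/S$.

Three qualifications apply.

- The policies in Theorems 3.1 and 3.2 use the load and the predictor's law. SRPT-SB, like the policies of [17], uses neither.
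- The worst size distribution changes with the load. A fixed distribution may have a much smaller ratio.
- We have not optimized the error terms, so the asymptotic formulas should not be read as numerical predictions at moderate loads.

## 4 Proof Overview

All non-idling policies hold the same total work. A policy has few jobs when it keeps that work in jobs of large remaining size.

**Upper bound (Section 6).** Think of stopping a job as demoting it above rank $r=Kt$. Inequality (1) says that demoted jobs have average remaining size at least $r/K$, apart from a negligible stream of exceptions. Jobs above rank $r$ under SRPT have remaining size at least $r$, which suggests a ratio of $K$. We prove this with leading constant $1$ by completing a square in the tagged-job integral. A sparse lottery then combines the rules for different scales $t$ into one rank function.

**Lower bound (Section 7).** If the player cannot win, duality gives a size distribution under which almost every job appears to have remaining size at most about $t$ throughout its service. The distribution also has enough jobs of size nearly $Kt$ for SRPT to keep its work in them.

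**Regular noise (Sections 8 and 9).** Equation (2) describes how much more frequent smaller jobs must be for their overestimates to conceal larger jobs. Its solution gives both the hard distribution and the stopping rule. Vanishing noise needs a separate upper bound, because the policy must then favor jobs close to completion.

## 5 Background on M/G/1 Scheduling Theory

Define
$$G(r)=\lambda\mathbf P(S>r),\qquad U(r)=\tfrac\lambda2\mathbf E[(S\wedge r)^2],$$
$$\Delta(r)=1-\lambda\mathbf E[S;S\le r],\qquad d(r)=1-\lambda\mathbf E[S\wedge r].$$
Then $U'=rG$ and $d'=-G$ almost everywhere, $\Delta=d+rG$, and $\int_0^\infty U/r^2\,\mathrm dr=\rho$. Also, $U(r)/r\to0$ at both $0$ and $\infty$. So for bounded, nondecreasing, right-continuous $y$,
$$\int\frac Ur\,\mathrm dy=\int\Big(\frac U{r^2}-G\Big)y\,\mathrm dr.\tag{3}$$
Unmarked integrals are over $(0,\infty)$.

**Proposition 5.1 ([15, 16, 21]).**
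$$N_{\rm SRPT}=\lambda\mathbf E\Big[\frac{U(S)}{\Delta(S)\Delta(S-)}\Big]+\int\frac G\Delta\,\mathrm dr=\int\frac{U}{r^2\Delta}\,\mathrm dr\ \ge\ \ell.$$

*Proof.* The first equality is the Schrage–Miller formula. Its first term equals $\int(U/r)\,\mathrm d(1/\Delta)$, so (3) gives the second equality, which is the work integral of [16].

The inequality is from [21]. To verify it for all size distributions, note that $d(r)=r\int_r^\infty\Delta(t)t^{-2}\,\mathrm dt$. Jensen's inequality gives
$$\ell=\int\frac Gd\,\mathrm dr\le\int rG(r)\int_r^\infty\frac{\mathrm dt}{t^2\Delta(t)}\,\mathrm dr=N_{\rm SRPT}.\qquad\square$$

**Proposition 5.2 (from [19, Theorem 5.5]).** Consider a rank policy in which each job starts at rank $Z$ and, for each $r$, has rank at most $r$ on a single interval of ages. Let:

- $\tilde U(r)$ be $\lambda/2$ times the second moment of the service a job receives at rank at most $r$;
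- $y(r)=1/(1-\lambda\mathbf E[S;Z\le r])$;
- $\omega(a)$ be a job's *worst future rank*, the supremum of its rank over ages in $[a,S)$.

Given $(S,Z)$, the job's mean response time is at most
$$\tilde U(\omega(0))\,y(\omega(0))^2+\int_0^S y(\omega(a))\,\mathrm da.$$

This is the formula of [19] with its rank-$r$ loads replaced by their upper bound $\lambda\mathbf E[S;Z\le r]$. We call the two terms the *waiting* and *residence* terms.

## 6 Lottery Demotion (LD)

### 6.1 From Demotion Ages to Response Time

Suppose each job uses its estimate and its coins to choose a nondecreasing function $r\mapsto A_r\in[0,r]$ that is almost surely continuous at each fixed $r$. We call the $A_r$ *demotion ages*. They define the nondecreasing rank function $\mathsf{rank}(a)=\inf\{r:A_r>a\}$.

**Proposition 6.1.** Let $K>0$ and $\gamma\in[0,1)$. Suppose that for every $r>0$,
$$\frac rK\,\lambda\mathbf P(A_r<S)\le\lambda\mathbf E[(S\wedge r-A_r)^+]+\gamma(1-\rho).\tag{4}$$
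Then the approximation ratio is at most $\frac K{1-\gamma}+\sqrt{8K}+1$.

*Proof.* Let $\delta(r)=1-\lambda\mathbf E[S\wedge A_r]$ and $y=1/\delta$. The function $y$ is continuous and nondecreasing, starts at $1$, and is at most $1/(1-\rho)$. Let $\Lambda(r)=\lambda\mathbf P(A_r<S)$ and $h=d-\gamma(1-\rho)>0$. Then (4) reads
$$\Lambda\le K(\delta-h)/r.\tag{5}$$
In particular, $M=\inf\{r:A_r\ge S\}$ is almost surely finite. Note that $M>r$ implies $A_r<S$.

Service at rank at most $r$ has preemptive priority, and each job needs $S\wedge A_r$ of it. The outstanding amount is therefore an M/G/1 workload, with mean at most $U(r)y(r)$. An arriving job with $M<r$ departs by the end of the busy period of such service started by this workload and its own size. Poisson arrivals see the stationary workload. Letting $r\downarrow M$, we get
$$N_\pi\le\lambda\mathbf E[U(M)y(M)^2]+\lambda\mathbf E[S\,y(M)].$$

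*First term.* By (5), this term is at most $K\int\frac{\delta-h}r\,\mathrm d(Uy^2)$. Let $\Psi=(U/r)(2y-hy^2)$, which vanishes at $0$ and $\infty$. The product rule, with $U'=rG$ and $h'=-G$, gives
$$\frac{\delta-h}r\,\mathrm d(Uy^2)=\mathrm d\Psi-Gy\,\mathrm dr+\frac U{r^2}\big(2y-(h+rG)y^2\big)\,\mathrm dr.$$
We have $2y-cy^2\le1/c$ for all $c>0$, and $h+rG=\Delta-\gamma(1-\rho)\ge(1-\gamma)\Delta$. By Proposition 5.1, the first term is at most $\frac K{1-\gamma}N_{\rm SRPT}$.

*Second term.* This term equals $\rho+\int\lambda\mathbf E[S;M>r]\,\mathrm dy$. By Cauchy–Schwarz and (5),
$$\lambda\mathbf E[S;M>r]\le\lambda\mathbf E[(S-A_r)^+]+\lambda\mathbf E[A_r;A_r<S]\le\frac1y-(1-\rho)+\sqrt{\frac{2KU}{ry}}.$$
The integral of $1/y-(1-\rho)$ against $\mathrm dy$ is at most $\ell-\rho$, and $\int\mathrm dy/y\le\ell$. Another application of Cauchy–Schwarz bounds the second term by
$$\ell+\Big(2K\ell\int\frac Ur\,\mathrm dy\Big)^{1/2}.$$
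Finally, $\delta(r)\ge d(r)\ge\Delta(2r)/2$, so (3) gives
$$\int\frac Ur\,\mathrm dy\le2\int\frac{U(2r)}{r^2\Delta(2r)}\,\mathrm dr=4N_{\rm SRPT}.$$
Since $\ell\le N_{\rm SRPT}$, the second term is at most $(1+\sqrt{8K})N_{\rm SRPT}$. $\square$

### 6.2 From the Game to Demotion Ages

**Lemma 6.2.** For every predictor, $K=1+\ell$ is feasible.

*Proof.* Ignore $Z$, and let $B/t$ have distribution function $(e^a-1)/(e^K-1)$ on $[0,K]$. Direct integration gives
$$t\,\mathbf P(B<s)-\mathbf E[(s-B)^+]\le \frac{s}{e^K-1}\le(1-\rho)s.\qquad\square$$

Now let $K\ge2$ be feasible. The rules for different scales need not be ordered, so they do not directly give demotion ages. Before combining them, we round each scale up to a power of $1+1/K$ and replace $K$ by $K+1$. This lets us assume that the rules depend measurably on the scale.

**Definition 6.3.** Let $J=\ln(3K^4)$ and $K'=K+1+J$. Under *Lottery Demotion* (LD), each job draws:

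- $V=K+1+(J-\xi)^+$, where $\xi$ is exponential with mean $1$;
- an independent Poisson set $\Pi\subset(0,\infty)$ with intensity $\mathrm d\tau/(K^2\tau)$;
- for each $\tau\in\Pi$, an age $B_\tau$ from the rule for scale $\tau$, using fresh coins.

Let $Y_t=\inf\{B_\tau:\tau\in\Pi,\ \tau>t\}$. For $r=K't$, the demotion age is $A_r=tV\wedge Y_t$.

These ages are nondecreasing in $r$, at most $r$, and almost surely continuous at each fixed $r$. The variable $V$ is a threshold of the kind used by RMLF [10].

**Lemma 6.4.** Let $\kappa=(2K')^{1/K^2}$ and $c=(1-1/K)/\kappa$. For all $s>0$ and $r=K't$,
$$ct\,\mathbf P_s(A_r<s)\le\mathbf E_s[(s\wedge r-A_r)^+]+2K^{-2}(1-\rho)s.$$

*Proof.* Choose the time unit so that $t=1$, and write $A=V\wedge Y$. If $s>K'$, the claim follows from $\mathbf E_s[K'-A]\ge\mathbf E[K'-V]=1-e^{-J}\ge c$. So assume $s\le K'$.

For $1<\tau\le2K'$, inequality (1) gives $\mathbf P_s(B_\tau<s)\le\mathbf E_s[(s-B_\tau)^+]+(1-\rho)s/\tau$. For $\tau>2K'\ge2s$, it gives $\mathbf P_s(B_\tau<s)\le2(1-\rho)s/\tau$. A union bound over $\Pi$ yields
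$$\mathbf P_s(Y<s)\le m+2K^{-2}(1-\rho)s,\qquad m=\int_1^{2K'}\mathbf E_s[(s-B_\tau)^+]\frac{\mathrm d\tau}{K^2\tau}.$$
Restricting to the event that $\Pi$ has exactly one point in $(1,2K']$ shows that $\mathbf E_s[(s-Y)^+]\ge m/\kappa$.

Direct integration gives
$$\mathbf P(V<s)=\mathbf E[(s-V)^+]+e^{-J}\mathbf 1(s>K+1).$$
If $s>K+1$, any point of $\Pi$ in $(1,1+1/K]$ forces $A<s$. Such a point exists with probability at least $1/(3K^3)$. Hence the last term above is at most $\mathbf P_s(A<s)/K$.

Since $V$ and $Y$ are independent,
$$\mathbf P_s(A<s)=\mathbf P(V<s)+\mathbf P(V\ge s)\,\mathbf P_s(Y<s),$$
$$\mathbf E_s[(s-A)^+]\ge\mathbf E[(s-V)^+]+\mathbf P(V\ge s)\,\mathbf E_s[(s-Y)^+].$$
Combining these bounds gives
$$(1-1/K)\,\mathbf P_s(A<s)\le\kappa\,\mathbf E_s[(s-A)^+]+2K^{-2}(1-\rho)s.$$
Dividing by $\kappa\ge1$ completes the proof. $\square$

*Proof of the upper bounds in Theorem 3.1.* Lemma 6.2 gives $K^*\le1+\ell$. Run LD with $K\le K^*+C$. Averaging Lemma 6.4 over any size distribution gives (4) with constant $K'/c\le K+C\ln K$ and $\gamma=2/K^2$. Proposition 6.1 then bounds the ratio by $K^*+C\sqrt{K^*}$. $\square$

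## 7 Lower Bounds for All Policies

### 7.1 Hard Size Distributions

We describe a hard instance by a measure $w$ of arrival rates over sizes. The proof truncates each job at the first age at which its expected remaining size is large. The same age cutoffs underlie the analysis of M-SERPT in [20].

**Proposition 7.1.** Let $0<\varepsilon\le1/10$ and $L\ge1$. Suppose a finite measure $w$ on $(0,2L]$ satisfies:

(i) $\int s\,\mathrm dw\le\varepsilon$;

(ii) $\int\mathbf E_s[s-B-1-\varepsilon;\,B<s]\,\mathrm dw\le\varepsilon^2(1-\rho)$ for every stopping rule $B$;

(iii) $\int_{s>L}s\,\mathrm dw\ge L(1-\rho)/\varepsilon$.

Then $R\ge(1-C\varepsilon)L$.

*Proof.* By (i) and (iii), $L(1-\rho)\le\varepsilon^2$. Let jobs arrive at the rates given by $w$, and add jobs of size $1$ until the load is $\rho$. The added jobs contribute nonpositively to (ii), so (ii) still holds. Their rate is at least $1-2\varepsilon$, so $m_2=\lambda\mathbf E[S^2]\ge1-2\varepsilon$.

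*SRPT.* We have $\Delta\ge1-\varepsilon$ on $(0,1)$, $\Delta\ge L(1-\rho)/\varepsilon$ on $[1,L]$, and $\Delta\ge1-\rho$ everywhere. Also, $U\le m_2/2$ and $\int U/r^2\,\mathrm dr\le1$. Proposition 5.1 gives
$$N_{\rm SRPT}\le2+\frac{(1+\varepsilon)m_2}{2L(1-\rho)}\le\frac{(1+C\varepsilon)m_2}{2L(1-\rho)}.$$

*Any policy.* Let $m(z,a)=\mathbf E[S-a\mid S>a,Z=z]$, which is right-continuous in $a$ wherever it is defined. Let $B=\inf\{a:m(Z,a)>1+2\varepsilon\}$ and $D=\lambda\mathbf E[(S-B)^+]$. Then $D\ge(1+2\varepsilon)\lambda\mathbf P(B<S)$. So (ii) gives $\varepsilon D/(1+2\varepsilon)\le\varepsilon^2(1-\rho)$, and hence $D\le2\varepsilon(1-\rho)$.

Let $W$ be the sum of $(S\wedge B-\text{age})^+$ over the jobs present. It jumps by $S\wedge B$ at each arrival and falls at rate at most $1$. It therefore dominates the workload of an M/G/1 with sizes $S\wedge B$, whose stationary mean is
$$\frac{\lambda\mathbf E[(S\wedge B)^2]}{2(1-\rho+D)}\ge\frac{m_2-4LD}{2(1-\rho+D)}\ge\frac{(1-C\varepsilon)m_2}{2(1-\rho)}.$$

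The scheduler's observations depend on a present job's size only through its estimate $Z$ and the event that $S$ exceeds its age $a$. Given these observations, a job with $a<B$ contributes at most $m(Z,a)\le1+2\varepsilon$ to $W$ in expectation. Other jobs contribute nothing. Hence every policy has
$$N_\pi\ge\frac{(1-C\varepsilon)m_2}{2(1-\rho)}.\qquad\square$$

### 7.2 Duality

*Proof of the lower bound in Theorem 3.1.* Since $R\ge1$, we may assume that $K=K^*-1$ is large. This $K$ is infeasible at some scale, which we take as the time unit. Let $\varepsilon=1/K$, and fix a finite grid in $[0,K]$ that contains both endpoints and has mesh at most $\varepsilon$.

A stopping rule with values in the grid is a finite vector of nonnegative functions in $L^\infty(\nu)$ that sum to $1$. These *grid rules* form a convex, weak-$*$ compact set. Because the predictor has densities, each payoff
$$\varphi_s(B)=\mathbf E_s[s-B-1;\,B<s]+(1-\rho)s$$
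is affine and continuous on this set.

No grid rule makes every $\varphi_s$ nonnegative. By compactness, the same is true for some finite set of sizes. Strictly separating the set of payoff vectors from the nonnegative orthant gives a finitely supported measure $w$ with
$$\int\varphi_s(B)\,\mathrm dw<0\qquad\text{for every grid rule }B.\tag{6}$$
Sizes $s\ge K+1$ have $\varphi_s>0$, so we may delete them from $w$.

*Condition (i).* Let $n=w((K,\infty))$. Taking $B\equiv K$ in (6) gives $(1-\rho)\int s\,\mathrm dw<n$. Rescale $w$ so that $n=\varepsilon^2(1-\rho)$. Then (i) holds.

*Condition (ii).* Given any rule $B$, let $B'$ be $B\wedge K$ rounded up to the grid. For $s<K+1$,
$$(s-B-1-\varepsilon)\mathbf 1(B<s)\le(s-B'-1)\mathbf 1(B'<s)+\mathbf 1(s>K,\ B>K).\tag{7}$$
If $B\le K$, this follows from $B\le B'\le B+\varepsilon$. If $B>K$, the left side is nonpositive and the right side is nonnegative. Integrating (7) and applying (6) gives (ii).

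*Condition (iii).* Let $H(a)=\int(s-a)^+\,\mathrm dw$. For a constant rule $B\equiv a\le K$, (6) and (7) give $H(a)\le(1+\varepsilon)\,w((a,\infty))$. Thus $H'\le-H/2$ almost everywhere on $[0,K]$. Also, $H(K-1)\ge n$. With $L=K-1-8\ln K$, we obtain
$$\int_{s>L}s\,\mathrm dw\ge H(L)\ge nK^4\ge L(1-\rho)/\varepsilon.$$

Since $K+1\le2L$ for large $K$, Proposition 7.1 applies and gives $R\ge K-C\ln K$. $\square$

## 8 Regular Noise

To see that (2) is well posed, treat $s$ as a function of $u\in(0,\ell]$:
$$\frac{\mathrm ds}{\mathrm du}=-\frac{s}{s+\eta(q(u))},\qquad s(\ell)=1.$$
The right side is continuous, negative, bounded, and Lipschitz in $s\ge1$. So there is a unique solution, and $K_X=s(0+)$.

Write $K=K_X$, and define $\zeta(s)=s\,q(u(s))$ for $s\in[1,K)$. Using $q'/q=1/\eta(q)$ and (2), we get
$$\bar F\Big(\frac{\zeta(s)}s\Big)=e^{-u(s)},\qquad\frac{\zeta'(s)}{\zeta(s)}=-\frac1{\eta(\zeta(s)/s)},\qquad K-s\le u(s)\le\ell+1-s.\tag{8}$$
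In particular, $\zeta$ is decreasing.

### 8.1 The Stopping Rule

Let $b(z)=0$ if $z\ge\zeta(1)$. Otherwise, let $b(z)$ be the least $a\in[1,K)$ with $\zeta(a)\le z$, or $K$ if there is none.

**Lemma 8.1.** If $\eta(q(\ell))\ge1$, then for all $s>0$,
$$\mathbf P_s(b(Z)<s)\le\mathbf E_s[(s\wedge K-b(Z))^+]+e^{-\ell}s.$$

*Proof.* For $s<1$, the left side is $\bar F(q(\ell)/s)\le e^{-\ell}s^{\eta(q(\ell))}\le e^{-\ell}s$.

For $s\ge1$, let $s'=s\wedge K$. For $a<K$, let
$$p(a)=\mathbf P_s(b(Z)\le a)=\bar F(\zeta(\max\{a,1\})/s).$$
By (8) and the monotonicity of $\eta$, for almost every $a\in(1,s')$,
$$(\ln p)'(a)=\frac{\eta(\zeta(a)/s)}{\eta(\zeta(a)/a)}\le1.$$
Therefore
$$\mathbf E_s[(s'-b(Z))^+]=\int_0^{s'}p(a)\,\mathrm da\ge p(s'-)\Big(e^{1-s'}+\int_1^{s'}e^{a-s'}\,\mathrm da\Big)=p(s'-).$$
If $s\le K$, then $p(s'-)=\mathbf P_s(b(Z)<s)$. If $s>K$, then $p(s'-)\ge e^{-u(K)}=1$. $\square$

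*Proof of the upper bound in Theorem 3.2(a).* If $\eta(q(\ell))<1$, integrating (2) gives $1+\ell\le K+\ln K$, and Theorem 3.1 gives the bound.

Otherwise, let $\gamma=1/(2K)$. Repeat the construction with $\ell+\ln(2K)$ in place of $\ell$, obtaining $\tilde u$, $\tilde K$, and $\tilde b$. Wherever $\tilde u\ge u$, the difference $\tilde u-u$ is nonincreasing, so it never exceeds $\ln(2K)$. Since $\tilde u'\le-1$, it follows that $\tilde K\le K+\ln(2K)$.

For $r=\tilde Kt$, set $A_r=t\,\tilde b(Z/t)$. These are demotion ages because $\tilde b\le\tilde K$ is nonincreasing and $Z$ has no atoms. Lemma 8.1, rescaled by $t$, gives (4) with constants $\tilde K$ and $\gamma$. Proposition 6.1 completes the proof. $\square$

**Example 8.2.** For exponential noise of mean $1$, we get $K_X=\sqrt{1+2\ell}$ and $\zeta(a)=(K_X^2-a^2)/2$. Up to a constant factor, the rank function just constructed is
$$\max\Big\{\frac{2z}{1-\tilde K^{-2}},\ z+\sqrt{z^2+\tilde K^2a^2}\Big\}.$$

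### 8.2 The Hard Distribution

**Lemma 8.3.** Let $0<\varepsilon\le1/10$ and $1\le L<L'<K$, with $L'\le2L$. If $(L'-L)e^{u(L')}\ge2L'^2/\varepsilon^3$, then $R\ge(1-C\varepsilon)L$.

*Proof.* Let $c=\varepsilon^2(1-\rho)/(2L'^2)$. Let $w$ have density $ce^{u(s)}$ on $(1,L']$ and an atom of mass $ce^\ell/\varepsilon$ at $1$. We check the conditions of Proposition 7.1. By (8), $\int s\,\mathrm dw\le ce^\ell(2+1/\varepsilon)\le\varepsilon$, which is (i). The hypothesis gives (iii).

For (ii), call a job *exposed* if $s>1$ and $z>\zeta(s)$. By (8), exposed jobs arrive at rate at most $cL'$, so they contribute at most $cL'^2\le\varepsilon^2(1-\rho)$. It remains to show that the other jobs contribute nonpositively, for each estimate $z$ and each stopping age $a$. Jobs of size $1$ always do, so we may assume $z\le\zeta(1)$.

Unexposed jobs with $s>1$ have joint rate density
$$g(s)=\frac cz\,e^{u(s)}\,\bar F(z/s)\,\eta(z/s)\,\mathbf 1(s\le L',\ z\le\zeta(s)).$$
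Jobs of size $1$ have rate density $g(1)/\varepsilon$ in $z$.

The function $e^sg(s)$ is nonincreasing on $[1,\infty)$. Indeed, the last two factors of $g$ are nonincreasing, and where the indicator is positive,
$$\frac{\mathrm d}{\mathrm ds}\ln\big(e^{s+u(s)}\bar F(z/s)\big)=\frac{\eta(z/s)-\eta(\zeta(s)/s)}s\le0.$$

Suppose $a\ge1$. The function $(s-a-1)e^{-s}$ integrates to zero over $(a,\infty)$ and changes sign once, from negative to positive. Hence $\int_a^\infty(s-a-1)g(s)\,\mathrm ds\le0$.

Suppose $a<1$. Unexposed jobs with $s>1$ contribute at most $\int_1^\infty(s-1)g(s)\,\mathrm ds\le g(1)$. Jobs of size $1$ contribute at most $-\varepsilon\cdot g(1)/\varepsilon=-g(1)$. $\square$

*Proof of the lower bound in Theorem 3.2(a).* For large $K$, apply Lemma 8.3 with $\varepsilon=1/K$, $L'=K-\ln(2K^5)$, and $L=L'-1$. Its hypothesis follows from $u(L')\ge K-L'$. For bounded $K$, use $R\ge1$. $\square$

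### 8.3 Heavy-Traffic Asymptotics

*Proof of Theorem 3.2(b).* Implicit constants in this proof may depend on $X$. Let $v(s)=s^k\big(u(s)+\frac s{k+1}\big)$. By (2), $v'=s^{k-1}(ku-\eta(q(u)))$. Since $u(s)+s\ge K$,
$$\frac{|v'(s)|}{v(s)}=O\Big(\frac{1+\sqrt u}{s(u+s)}\Big)=O\Big(\frac1{s\sqrt K}\Big).$$
Integrating from $1$ to $K$ gives
$$\ln\frac{K^{k+1}}{1+(k+1)\ell}=O\Big(\frac{\ln K}{\sqrt K}\Big).$$
The right side is bounded, so $K\to\infty$ as $\ell\to\infty$. The right side then tends to $0$, and part (a) gives the claimed asymptotics.

For Weibull noise of shape $k$, $\eta(q(u))=ku$ exactly. The standard normal has hazard rate $x+O(1)$ and cumulative hazard $x^2/2+O(\ln x)$ as $x\to\infty$. Hence $\eta(q(u))=2u+O(1+\sqrt u)$ for Gaussian noise, and $\eta(q(u))=O(1+\sqrt u)$ for log-normal noise. $\square$

## 9 SRPT with Soft Bounce (SRPT-SB)

The following bound does not need regularity.

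**Proposition 9.1.** Let $Z=SX$, where $X$ is positive, atomless, and independent of $S$. Let $0<\varepsilon\le1/4$ and $\alpha\ge1$. Suppose
$$\mathbf E[1+X^2;\,|X-1|>\varepsilon]\le\varepsilon,\qquad\mathbf E[X;\,X>\alpha]\le\varepsilon(1-\rho).$$
Then SRPT-SB has approximation ratio at most $(1+C\varepsilon)\alpha$.

*Proof.* We use Proposition 5.2 and its notation. The function $y$ is continuous, so $\lambda\mathbf E[S\,y(Z)]=\int\mathrm dy/y=\ell$. Since $\mathbf P(X\ge1-\varepsilon)\ge1-\varepsilon$,
$$1/y(r)\ge(1-\varepsilon)\,\Delta\big(r/(1-\varepsilon)\big).\tag{9}$$
Thus $I=\int Uy/r^2\,\mathrm dr$ is at most $(1-\varepsilon)^{-2}N_{\rm SRPT}$.

*Bounding $\tilde U$.* Every job receives at most $S\wedge2r$ service at rank at most $r$, so $\tilde U\le4U$. A finer bound follows the waiting time comparison in [17].

- Jobs with $X<1-\varepsilon$ contribute at most $4\varepsilon U$.
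- If $X\ge1-\varepsilon$ and $Z\le r$, the service is at most $S\le(S\wedge r)/(1-\varepsilon)$.
- If $X\ge1-\varepsilon$ and $Z>r$, the service is at most $(S\wedge r)+(r\wedge\varepsilon S)$. Its square is at most $(S\wedge r)^2+3\varepsilon rS$.

Since $\lambda\mathbf E[S;Z>r]\le1/y(r)$, these cases give
$$\tilde U\le(1+C\varepsilon)U+C\varepsilon r/y.\tag{10}$$

*Jobs with $X<1-\varepsilon$.* These jobs have $\omega(0)=\max\{Z,S/2\}<(1-\varepsilon)S$. By (9) and independence, their contribution to the mean number of jobs is at most
$$C\varepsilon\lambda\,\mathbf E\Big[\frac{U(S)}{\Delta(S-)^2}+\frac S{\Delta(S-)}\Big]\le C\varepsilon(N_{\rm SRPT}+\ell).$$
All remaining jobs have $\omega(a)=\max\{Z-a,S-Z\}$ and $\omega(0)=Z$.

*Waiting terms of the remaining jobs.* If $X\le\alpha$, then $1\le\alpha S/Z$. By (10) and (3), such jobs contribute at most
$$\alpha\int\frac{\tilde U}r\,\mathrm dy\le(1+C\varepsilon)\alpha\Big(I-\int Gy\,\mathrm dr\Big)+C\varepsilon\alpha\ell.$$
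By Markov's inequality, $\lambda\mathbf P(X>\alpha,Z>r)\le\varepsilon(1-\rho)/r$. So jobs with $X>\alpha$ contribute at most
$$4\varepsilon(1-\rho)\int\frac{\mathrm d(Uy^2)}r=4\varepsilon(1-\rho)\int\frac{Uy^2}{r^2}\,\mathrm dr\le4\varepsilon I.$$

*Residence terms of the remaining jobs.* We have $\omega(a)=Z-a$ outside a set of ages of length at most $2\varepsilon S$. So the residence term is at most $\int_0^Zy\,\mathrm dr+2\varepsilon S\,y(Z)$, which is at most
$$\int_0^Sy\,\mathrm dr+3\varepsilon S\,y(Z)+\mathbf 1(X>1+\varepsilon)\int_S^Zy\,\mathrm dr.$$
Markov's inequality for $X^2$ gives $\lambda\mathbf P(S\le r<Z,\ X>1+\varepsilon)\le2\varepsilon U(r)/r^2$. The total contribution is therefore at most $\int Gy\,\mathrm dr+3\varepsilon\ell+2\varepsilon I$.

When we add the contributions, $\int Gy\,\mathrm dr$ has a nonpositive coefficient. The bound on $I$ and the inequality $\ell\le N_{\rm SRPT}$ finish the proof. $\square$

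*Proof of Theorem 3.3.* The function $\eta_n$ is the derivative of $-\ln\bar F_n(x)$ with respect to $\ln x$, and it is nondecreasing. Since $X_n\to1$ in probability, every fixed $x>1$ has $\bar F_n(x)\to0$ and $\eta_n(x)\to\infty$. Moreover,
$$\bar F_n(x')\le\bar F_n(x)\,(x/x')^{\eta_n(x)}\qquad\text{for }x'>x.\tag{11}$$

*Upper bound.* Suppose $\theta<\infty$, and fix $\varepsilon\in(0,1/4]$. Taking $x=1+\varepsilon$ in (11) verifies the first hypothesis of Proposition 9.1 for large $n$. Eventually $\bar F_n(\theta+\varepsilon)\le1-\rho_n$, so taking $x=\theta+\varepsilon$ verifies the second with $\alpha=\theta+2\varepsilon$. Letting $\varepsilon\to0$ shows that the worst-case ratio of SRPT-SB has lim sup at most $\theta$.

*Lower bound.* We may assume $\theta>1$. Fix $1<L<L'<\theta$ with $L'\le2L$, and fix $x\in(1,\theta/L')$. For large $n$, we have $\zeta(1)=q_n(\ell_n)>x$. As long as $s\le L'$ and $\zeta(s)/s$ has stayed above $x$, (8) gives
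$$\zeta(s)/s\ge q_n(\ell_n)\,e^{-L'/\eta_n(x)}/L'.$$
The right side exceeds $x$ for large $n$. By continuity, $\zeta(s)/s>x$ for every $s\le L'$ in $[1,K_{X_n})$. For these $s$, we have $u(s)\ge-\ln\bar F_n(x)\to\infty$.

Hence $L'<K_{X_n}$ for large $n$, and $u(L')\to\infty$. Lemma 8.3 then applies with any fixed $\varepsilon$. Letting $\varepsilon\to0$ and $L\uparrow\theta$ shows that the price has lim inf at least $\theta$. The price never exceeds the worst-case ratio of SRPT-SB, so both converge to $\theta$.

Finally, $\max\{1,q(\ell)\}$ equals $1+\sigma(\sqrt{2\ell}+O(1))$ for Gaussian noise and $\exp(\sigma(\sqrt{2\ell}+O(1)))$ for log-normal noise. This gives the two special cases. $\square$

## 10 Conclusion

For predictors with densities, a one-job stopping game determines the worst-case cost of scheduling with estimates to leading order. For regular multiplicative noise, the game reduces to a differential equation. Gaussian errors of any fixed size cost a factor asymptotic to $(3\ln\frac1{1-\rho})^{1/3}$. Vanishing Gaussian errors are asymptotically free exactly when $\sigma^2\ln\frac1{1-\rho}\to0$.

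Several questions remain. We do not know the true second-order term, which we have placed between $-O(\log 2K^*)$ and $O(\sqrt{K^*})$. We also do not know the best guarantee for a rank policy that is not told the load. Finally, the game extends naturally to estimates that are revised during service, and it may determine the price in that setting too.

## References

[1] M. Akbari-Moghaddam and D. G. Down. SEH: Size estimate hedging for single-server queues. arXiv:2101.00007, 2021.

[2] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA, 2022.

[3] N. Bansal. On the average sojourn time under M/M/1/SRPT. *Operations Research Letters*, 2005.

[4] N. Bansal, B. Kamphorst, and B. Zwart. Achievable performance of blind policies in heavy traffic. *Mathematics of Operations Research*, 2018.

[5] Y. Chen and J. Dong. Scheduling with service-time information: The power of two priority classes. Preprint, 2021.

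[6] R. Cosson, J. Li, A. Lindermayr, and J. Schlöter. Online scheduling with a stochastic signal. arXiv:2607.17784, 2026.

[7] M. Dell'Amico, D. Carra, and P. Michiardi. PSBS: Practical size-based scheduling. *IEEE Transactions on Computers*, 2016.

[8] D. G. Down. Open problem—Size-based scheduling with estimation errors. *Stochastic Systems*, 2019.

[9] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. SODA, 2026.

[10] B. Kalyanasundaram and K. Pruhs. Minimizing flow time nonclairvoyantly. *Journal of the ACM*, 2003.

[11] M. A. Lariviere. A note on probability distributions with increasing generalized failure rates. *Operations Research*, 2006.

[12] C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse Predict and Demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

[13] M. Mitzenmacher. Scheduling with predictions and the price of misprediction. ITCS, 2020.

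[14] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 1994.

[15] L. E. Schrage and L. W. Miller. The queue M/G/1 with the shortest remaining processing time discipline. *Operations Research*, 1966.

[16] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.

[17] Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. ITCS, 2022. arXiv:2110.00633.

[18] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. WiOpt, 2021.

[19] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *POMACS*, 2018.

[20] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *POMACS*, 2020.

[21] A. Wierman, M. Harchol-Balter, and T. Osogami. Nearly insensitive bounds on SMART scheduling. SIGMETRICS, 2005.

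[22] A. Wierman and M. Nuyens. Scheduling despite inexact job-size information. SIGMETRICS, 2008.
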